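# The false discovery proportion of a single experiment under monotone alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure of Benjamini and Hochberg (BH95) keeps the expected fraction of false discoveries below a level $q$. We ask how often the fraction itself must be below $q$. For independent $p$-values the answer depends on the condition under which Zeisel, Zuk and Domany proved FDR monotonicity. If the alternatives are only stochastically smaller than uniform, the probability can be arbitrarily close to zero. If their densities are nonincreasing, it is bounded away from zero, uniformly over the number of tests and over all such alternatives. Our main theorem gives the exact finite-sample worst case of the probability that the fraction exceeds $\gamma$, for all $\gamma\ge 2eq$ and, when $q$ is small, for all $\gamma\ge q$. In particular, for small $q$ the bound is met with probability at least $(1-q)e^{-q(\lceil 1/q\rceil-2)}\approx 1/e$, and this is sharp. For any fixed $q$, in the limit of many discoveries, the sharp constant is $\pi^{-1}\arccos\sqrt q$.

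*Key words and phrases:* False Discovery Rate, false discovery proportion, monotonicity, least favorable configuration.

## 1. Introduction.

An investigator who screens thousands of genes usually does so once and obtains one list of discoveries. The usual guarantee for that list concerns an average over repetitions of the experiment, so it is worth asking what it implies for the list in hand.

Suppose that $m$ hypotheses are tested, of which $m_0$ are true nulls and $m_1=m-m_0$ are alternatives. The procedure of Benjamini and Hochberg (1995), referred to as BH95, sorts the $p$-values and rejects the $R$ smallest, where
$$R=\max\{i: p_{(i)}\le iq/m\},\qquad \max\emptyset=0 .$$
Write $R=V+S$, with $V$ false and $S$ true discoveries, and put $R^+=\max(R,1)$. For independent tests the False Discovery Rate (FDR), $E(V/R^+)$, is at most $q$.

Zeisel, Zuk and Domany (2011) studied two separate aspects of this guarantee.

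1. *Monotonicity.* They proved that a more conservative procedure has a smaller FDR when the alternative density is nonincreasing. They also showed that stochastic ordering is not enough for this.
2. *A particular realization.* They estimated $\Pr(V/R^+\le q)$ by simulation. Under independence it was near one half when the FDR was near $q$, with oscillations that they attributed to finite size.

We connect the two and ask: *how small can $\Pr(V/R^+\le q)$ be, and does monotonicity of the alternatives matter?*

Existing results on the distribution of $V/R^+$ fall into two classes. The first describes a given model. It includes the central limit theorem of Neuvial (2008), the study of criticality by Chi (2007), and the exact formulas of Roquain and Villers (2011), who also found extremal alternatives for the variance. The second gives confidence bounds valid for arbitrary alternatives. It includes Markov's inequality, $\Pr(V/R^+>\gamma)\le q/\gamma$, and the bounds of Katsevich and Ramdas (2020) and Meah, Blanchard and Roquain (2024). When $m_0/m$ is near one these say nothing at $\gamma=q$, and Section 5 shows that no bound of this generality can. The median of $V/R^+$ can be controlled by using a different procedure [Hemerik, Solari and Goeman (2024)]. For BH95 itself we know of no earlier uniform lower bound on $\Pr(V/R^+\le q)$.

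Section 2 states the exact worst case, and Section 3 gives the comparison on which it rests. Section 4 treats experiments with many discoveries, and Section 5 shows that the assumption on the alternatives cannot be relaxed to stochastic ordering. The longer proofs are in Supplements A–C.

## 2. Preliminaries and theorem on a single realization.

**Definition 2.1.** A testing problem is *monotone* if:

1. the $p$-values are independent and the null ones are $U[0,1]$;
2. for each alternative, with distribution function $F_i$, the ratio $F_i(t)/t$ is nonincreasing in $t>0$.

Every nonincreasing density satisfies the second condition. The alternatives may differ from one another and may have atoms at zero. The condition will be used in the following form, which holds for the nulls too:
$$\Pr(p_i\le t'\mid p_i\le t)\ge t'/t,\qquad 0<t'\le t. \tag{2.1}$$

Throughout we assume $m_0\ge1$ and put $\alpha=q/m$ and $\bar q=m_0\alpha$. Let $N(s)$ and $A(s)$ count the null and the alternative $p$-values that are at most $\alpha s$, and let $C=N+A$. Then
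$$R=\max\{s\ge0:C(s)\ge s\},\qquad V=N(R),\qquad S=A(R).$$

Consider $v$ independent $U[0,L]$ variables, with $j<L$ and $j+v\le L$. The probability that the $l$th smallest exceeds $j+l$ for every $l$ is
$$\Big(1-\frac jL\Big)^{v-1}\Big(1-\frac{j+v}{L}\Big). \tag{2.2}$$
Indeed, all of them must exceed $j$, and the conditional probability is then $1-v/(L-j)$ by the identity of Simes (1986).

Let $D_j$ be the event that, for some $l\ge1$, the $l$th smallest null $p$-value is at most $\alpha(j+l)$. For $j\le m_1$, equation (2.2) gives
$$\Pr(D_j)=1-(1-j\alpha)^{m_0-1}\big(1-(j+m_0)\alpha\big)\le b_m(j)\equiv1-(1-q)\Big(1-\frac{jq}{m}\Big)^{m-j-1}, \tag{2.3}$$
with equality when $j=m_1$. In the *Dirac–uniform* problem with $j$ alternatives, all with $p$-value zero, $D_j$ is the event $V\ge1$. This calculation is classical; see Finner and Roters (2001).

**Theorem 2.2.** *There is an absolute constant $q_*>0$ with the following property. Let $0<q\le\gamma<1$, put $k=\lceil1/\gamma\rceil-2$, and assume that either*

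*(a) $\gamma\ge2eq$, or*

*(b) $q\le q_*$.*

*Then for every $m$, the largest value of $\Pr(V/R^+>\gamma)$ over monotone problems with $m$ hypotheses is*
$$\max_{0\le j\le\min(k,m-1)}b_m(j),$$
*and it is attained by a Dirac–uniform problem. Consequently,*
$$\Pr(V/R^+>\gamma)\le1-(1-q)e^{-qk}, \tag{2.4}$$
*and no smaller bound holds for all $m$.*

For example, at $q=0.05$ the probability that a majority of the discoveries are false is at most $0.05$. The probability that more than a third are false is below $0.097$. Part (b) answers our question for small levels.

**Corollary 2.3.** *For $q\le q_*$, the infimum of $\Pr(V/R^+\le q)$ over all monotone problems is*
$$(1-q)e^{-q(\lceil1/q\rceil-2)},$$
*which tends to $1/e$ as $q\to0$. For each $c\ge1$, the supremum of $\Pr(V/R^+>cq)$ tends to $1-e^{-1/c}$ as $q\to0$.*

For large $m$, the extremal experiment has as many certain discoveries as it can while a single false one still violates the bound. The constant $1/e$ is that of Teicher's (1955) inequality for the probability that a Poisson variable does not exceed its mean. The difficulty here is that the rejection threshold depends on the very null $p$-values being counted. Nor can one assume that Dirac–uniform problems are least favorable: for step-up-down procedures this fails even for the FDR [Blanchard et al. (2014)].

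## 3. Comparison with the Dirac–uniform problem.

In this section we prove part (a) and set up the proof of part (b). We may assume $q\le1/2$. Put $n=k+1$, so that $1/(n+1)\le\gamma<1/n$.

In a Dirac–uniform problem with $j\le k$ alternatives, $V\ge1$ is equivalent to $V/R^+>\gamma$. Hence every value $b_m(j)$ in the theorem is attained. The inequality $-\log(1-y)\le y/(1-y)$ gives $(1-jq/m)^{m-j-1}\ge e^{-jq}$, with equality in the limit $m\to\infty$. Thus (2.4) and its sharpness follow from the first assertion of the theorem.

If $m_1\le k$, then $V\ge1$ implies $D_{m_1}$, and (2.3) gives the required bound. It remains to prove that
$$\Pr(V/R^+>\gamma)\le\Pr(D_k)\qquad\text{when } m_1\ge n. \tag{3.1}$$

Write $P(v,a)=\Pr(V=v,S=a)$. Our first claim compares lists that differ by one false discovery.

**Claim 3.1.** *Let $q'=\min(q,2\bar q)$. In a monotone problem, for $v,a\ge1$,*
$$P(v,a)\le eq'\,\frac{a+v}{v}\,P(v-1,a). \tag{3.2}$$

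*Proof.* We may assume $v\le m_0$ and $a\le m_1$. Put $r=a+v$. For a set $J$ of hypotheses, let $G_J$ be the event that the $l$th smallest $p$-value outside $J$ exceeds $\alpha(|J|+l)$ for every $l$. The rejected set $\mathcal R$ satisfies
$$\{\mathcal R=J\}=\{p_i\le\alpha|J|\text{ for all }i\in J\}\cap G_J, \tag{3.3}$$
and the two events on the right are independent.

Let $J$ contain $v$ nulls and $a$ alternatives, and let $i\in J$ be null. Then $G_J\cap\{p_i>\alpha r\}\subseteq G_{J\setminus\{i\}}$. Applying (2.1) to the other $r-1$ members of $J$ gives
$$\Pr(\mathcal R=J\setminus\{i\})\ge\frac{1-\alpha r}{\alpha r}\Big(1-\frac1r\Big)^{r-1}\Pr(\mathcal R=J).$$
Summing over the pairs $(J,i)$ and using $(1-1/r)^{r-1}\ge1/e$, we get
$$(m_0-v+1)P(v-1,a)\ge v\,\frac{1-\alpha r}{e\alpha r}\,P(v,a).$$
Finally, $(m_0-v+1)\alpha/(1-\alpha r)$ is at most $2\bar q$. It is also at most $q(m-r+1)/(m-qr)\le q$, because $r\ge2$ and $q\le1/2$. ∎

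**Claim 3.2.** *Define*
$$g(v,r)=\Big(1-\frac kr\Big)^{v-1}\Big(1-\frac{k+v}{r}\Big),\qquad 
\Delta_a=\sum_{v\ge0}\big[g(v,a+v)-\mathbf 1\{v\le\gamma(a+v)\}\big]P(v,a).$$
*Then*
$$\Pr(V/R^+>\gamma)-\Pr(D_k)\le\sum_{a\ge n}\Delta_a .$$

*Proof.* On $\{S\le k\}$ any false discovery implies $D_k$, so this event contributes at most zero to the difference.

Suppose that $S=a\ge n$ and $V=v$. An index $l>v$ cannot produce $D_k$, since it would give $C(a+l)\ge a+l>R$. By (3.3), the rejected nulls are conditionally independent and uniform on $[0,\alpha R]$. Hence, by (2.2), the conditional probability of $D_k$ is $1-g(v,a+v)$. ∎

*Proof of Theorem 2.2(a).* We prove (3.1) under the weaker condition $\gamma\ge2eq'$. Fix $a\ge n$ and let $v_0$ be the largest $v$ with $v\le\gamma(a+v)$. Note that $v_0\ge1$.

For $v\ge v_0$ and $r=a+v$ we have $v+1>(r+1)/(k+2)$, that is, $r\le v(k+2)+k$. Since $g$ increases with $r$, Bernoulli's inequality gives
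$$g(v,r)\le\frac{k+1}{k+2}\Big(1+\frac{k}{v(k+2)}\Big)^{-v}\le\frac{k+1}{k+2}\Big(1+\frac k{k+2}\Big)^{-1}=\frac12 .$$
For $v>v_0$, equation (3.2) gives $P(v,a)\le(eq'/\gamma)P(v-1,a)\le\frac12P(v-1,a)$. The terms of $\Delta_a$ with $v<v_0$ are nonpositive. Therefore
$$\Delta_a\le\frac12\sum_{v>v_0}P(v,a)-\frac12P(v_0,a)\le0 .\qquad∎$$

The factor $e$ in (3.2) keeps this argument from reaching $\gamma=q$. Part (b) needs two more steps, given in Supplement B. A limit argument shows that counterexamples with $q\to0$ must have $R/n\to1$. A relative tail estimate then shows that in such problems the negative terms $\Delta_a$, with $a$ close to $n$, outweigh all the others.

## 4. Experiments with many discoveries.

The extremal problems above exploit the discreteness of $V$. When $R$ is large one might expect the violation probability to be at most about one half. This is not quite so.

**Theorem 4.1.** *For every $0<q<1$, with the supremum taken over all monotone problems,*
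$$\lim_{K\to\infty}\ \sup\ \Pr(V/R^+>q,\ R\ge K)=\frac12+\frac1\pi\arcsin\sqrt q .$$

The proof is in Supplement C. The worst case has weak alternatives close to the critical point of Chi (2007), where upward fluctuations of the nulls help to determine the threshold.

**Corollary 4.2.** *For every $0<q<1$, the infimum of $\Pr(V/R^+\le q)$ over all monotone problems is positive.*

*Proof.* Choose $K$ and $\epsilon>0$ so that the supremum in Theorem 4.1 is at most $1-2\epsilon$. If $\Pr(R<K)\le\epsilon$, then $\Pr(V/R^+\le q)\ge\epsilon$.

Otherwise put $K'=\min(K,m)$. The events $\{R<K\}$ and $\{N(K')=0\}$ together imply $V=0$. Both are increasing in the $p$-values, so they are positively correlated [Harris (1960)]. Hence $\Pr(V=0)\ge\epsilon(1-qK'/m)^m\ge\epsilon(1-q)^K$. ∎

Table 1 compares the two extremal families. At $q=0.1$ the second is worse than the first, so some restriction on $q$ in Theorem 2.2(b) is necessary.

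*Table 1. Limiting values of $\Pr(V/R^+\le q)$ in the two extremal families*

| $q$ | 0.01 | 0.05 | 0.1 | 0.2 |
|---|---|---|---|---|
| Dirac–uniform: $(1-q)e^{-q(\lceil1/q\rceil-2)}$ | 0.372 | 0.386 | 0.404 | 0.439 |
| Nearly critical: $\pi^{-1}\arccos\sqrt q$ | 0.468 | 0.428 | 0.398 | 0.352 |

## 5. Is monotonicity needed?

As with FDR monotonicity, one may try to assume only that $F_i(t)\ge t$. The guarantee then disappears entirely, even for identically distributed alternatives.

**Example 5.1.** Fix any $0<q<1$. Choose $\sqrt{1-q}<c<1$ and a large $U$, and put $L=c\sqrt{2\log\log U}$. Let $m_1\to\infty$ with $m=m_1^2$, and define $r$ by $(1-q)r-L\sqrt r=m_1$. Give all alternatives the distribution function $F$ determined by
$$m_1F(\alpha s)=(1-q)s-L\sqrt s,\qquad r/U\le s\le r,$$
interpolated linearly to $F(0)=0$ and equal to one beyond $\alpha r$. For large $m_1$ this is a distribution function with $F(t)\ge t$.

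Put $s=r/u$. By Donsker's theorem, jointly on $1\le u\le U$,
$$\frac{N(s)-qs}{\sqrt s}\Rightarrow\sqrt q\,\frac{X(u)}{\sqrt u},\qquad\frac{A(s)-EA(s)}{\sqrt s}\Rightarrow\sqrt{1-q}\,\frac{B(u)}{\sqrt u},$$
where $X$ and $B$ are independent Brownian motions with $X(0)=B(1)=0$. For a Brownian motion $W$ one has $\max_{1\le u\le U}W(u)/\sqrt u\sim\sqrt{2\log\log U}$ in probability [Darling and Erdős (1956)]. Apply this to $B$ and to $\sqrt qX+\sqrt{1-q}B$. As $m_1\to\infty$ and then $U\to\infty$, the following both hold with probability tending to one:

1. $A(s)<(1-q)s$ for all $s\ge r/U$, because $c>\sqrt{1-q}$;
2. $C(s)>s$ for some $s\ge r/U$, because $c<1$.

Together they give $R\ge r/U$ and $S<(1-q)R$. Thus $\Pr(V/R^+>q)$ can be made arbitrarily close to one, although the FDR is below $q$.

## 6. Discussion.

Control of the FDR by BH95 under independence needs no assumption on the alternatives, but a guarantee of meeting the same bound in a single experiment does. Monotone alternatives are enough. At small levels they ensure that the bound holds in roughly 37% of experiments at worst, and the worst case is known exactly for every $m$.

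The constant $q_*$ comes from a compactness argument and we have no explicit value for it. Table 1 shows that $q_*<0.1$. We have not decided whether Corollary 2.3 holds at $q=0.05$, where only Theorem 2.2(a) and the results of Section 4 are proved.

The results do not transfer automatically to procedures that saturate the FDR bound. For the oracle procedure, with critical values $iq/m_0$, take $m_0=1$ and $\lceil1/q\rceil-2$ alternatives at zero. The bound is then violated with probability at least $1-q$. The corresponding worst cases for the IBHsum and IBHlog procedures of Zeisel, Zuk and Domany (2011) remain open.

## Supplement A: The limit of the number of rejections.

Let $\mu(s)=EC(s)$ and $\delta(s)=1-\mu(s)/s$. In a monotone problem $\delta$ is continuous and nondecreasing on $(0,\infty)$, and it tends to one. Define the *scale* $\sigma\ge1$ of the problem by $\sqrt\sigma\,\delta(\sigma)=1$.

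**Claim A.1.** *For $x\ge1$, $\Pr(R\ge x\sigma)\le1/x$.*

*Proof.* We run the threshold downward, as in Storey, Taylor and Siegmund (2004). By (2.1), $C(s)/s$ is a submartingale as $s$ decreases. For $s=x\sigma$, Doob's inequality applied to $(C(s')/s'-\mu(s)/s)_+^2$, $s'\ge s$, gives
$$\Pr(R\ge s)\le\frac{\operatorname{Var}C(s)}{s^2\delta(s)^2}\le\frac1{s\,\delta(s)^2}\le\frac1x .\qquad∎$$

A *passage model* with parameter $\kappa\in[0,1)$ consists of:

- a standard Brownian motion $X$ on $[0,\infty)$;
- an independent Brownian motion $B$ on $[u_0,\infty)$, where $u_0\ge0$, with a possibly random initial value;
- a nonincreasing, right-continuous barrier $\beta:[u_0,\infty)\to[-\infty,\infty]$, with $\beta(u)<\infty$ for $u>u_0$.

If $u_0=0$ we require $B(0)=0<\beta(0)$. Put
$$W=\sqrt\kappa X+\sqrt{1-\kappa}B,\qquad\tau=\inf\{u\ge u_0:W(u)\ge\beta(u)\}.$$
Almost surely $0<\tau<\infty$ and $W(\tau)\ge\beta(\tau)$. By the strong Markov property, almost surely
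$$W(u)>W(\tau)\text{ for some }u>\tau\text{ arbitrarily close to }\tau. \tag{A.1}$$

**Claim A.2.** *Consider a sequence of monotone problems with $\limsup q<1$, $\bar q\to\kappa$ and $\sigma\to\infty$. There are a subsequence, a passage model with parameter $\kappa$, and a constant $\theta\ge0$ such that*
$$\Big(\frac R\sigma,\ \frac{V-\bar qR}{\sqrt\sigma}\Big)\Rightarrow\big(\Lambda,\ \sqrt\kappa\,\Lambda X(\tau)\big),\qquad\Lambda=\frac1{\tau+\theta}.$$
*If $\kappa=0$, then $R/\sigma$ is asymptotically independent of any weakly convergent sequence of processes formed from the null $p$-values.*

*Proof.* **The drift.** The functions $x\mapsto\sqrt\sigma\,\delta(\sigma x)$ are nondecreasing and equal one at $x=1$. Pass to a subsequence along which they converge pointwise to $d:(0,\infty)\to[-\infty,\infty]$ and $\alpha\sigma\to\theta$. Since $\sigma-\sqrt\sigma\le m$, we have $\theta<1$. Let
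$$x_-=\inf\{x:d(x)>-\infty\}\le1\le x_+=\sup\{x:d(x)<\infty\}.$$
Put $\zeta(x)=(N-EN)(\sigma x)/\sqrt\sigma$ and $\eta(x)=(A-EA)(\sigma x)/\sqrt\sigma$. Then
$$C(\sigma x)\ge\sigma x\iff\frac{\zeta(x)+\eta(x)}{x}\ge\sqrt\sigma\,\delta(\sigma x). \tag{A.2}$$

**The fluctuations.** By Definition 2.1, the functions $EA(\sigma x)/\sigma$ are uniformly Lipschitz on compact subsets of $(x_-,\infty)$. The same holds for $EN(\sigma x)/\sigma$ on $(0,\infty)$. For either process, the expected product of the squares of two adjacent increments is at most three times the product of the increments of its mean function.

Pass to a subsequence along which the covariances converge. The Lindeberg theorem and the moment criterion of Billingsley (1999, Theorem 13.5) show that $\zeta$ and $\eta$ converge on these intervals to independent continuous Gaussian processes $\zeta_\infty$ and $\eta_\infty$. By Claim A.1 and Skorokhod's representation, we may assume that this convergence is almost sure and locally uniform, and that $R/\sigma\to\Lambda<\infty$.

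Change time to $u=u(x)=1/x-\theta$. The covariance of $\zeta_\infty(x)/x$ and $\zeta_\infty(y)/y$ is $\kappa(1/y-\theta)$ for $x\le y<1/\theta$. Hence $\zeta_\infty(x)/x=\sqrt\kappa X(u)$.

Now let $x_-<x\le y<x_+$. Then $\mu(\sigma y)=\sigma y+O(\sqrt\sigma)$ and $\mu\le m$, so $\theta y\le\limsup q<1$ and $EA(\sigma y)/\sigma\to(1-\kappa)y$. Moreover, the nonnegative terms $F_i(\alpha\sigma x)/x-F_i(\alpha\sigma y)/y$ have sum $O(\sqrt\sigma)$. It follows that
$$c=\lim\frac1\sigma\sum_{i\ \mathrm{alternative}}\frac{F_i(\alpha\sigma x)F_i(\alpha\sigma y)}{xy}$$
does not depend on $x$ and $y$, and that the covariance of $\eta_\infty(x)/x$ and $\eta_\infty(y)/y$ is $(1-\kappa)/y-c$.

Thus $\eta_\infty(x)/x=\sqrt{1-\kappa}B(u)$ on $[u_0,u_1)$, where $u_0=u(x_+)$ and $u_1=u(x_-)$. If $x_+<\infty$, then $u_0>0$. If $x_+=\infty$, then $\theta=c=0$, so $u_0=0$ and $B(0)=0$. Continue $B$ past $u_1$ independently of $X$; if $u_0=u_1$, start it from zero. Set $\beta(u)=d(x-)$ for $u<u_1$ and $\beta(u)=-\infty$ for $u\ge u_1$. This is a passage model.

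**Identification of $\Lambda$.** For $x<x_-$, Chebyshev's inequality and $\operatorname{Var}C\le\mu$ give $\Pr(C(\sigma x)\ge\sigma x)\to1$. Hence $\Lambda\ge x_-$. If $\Lambda=x_-$, then $u(\Lambda)=u_1\ge\tau$. If $\Lambda>x_-$, take limits in (A.2) at $x=R/\sigma$. This gives $(\zeta_\infty+\eta_\infty)(\Lambda)/\Lambda\ge d(\Lambda-)$, so $\Lambda\le x_+$ and again $u(\Lambda)\ge\tau$.

For $x>\Lambda$ the inequalities in (A.2) eventually fail. So if $u(\Lambda)>\tau$, every $u=u(x)$ in $(\tau,u(\Lambda))$ satisfies
$$W(u)\le d(x)\le\beta(\tau)\le W(\tau),$$
contradicting (A.1). Therefore $u(\Lambda)=\tau$.

The stated limit follows from $(V-\bar qR)/\sqrt\sigma=\zeta(R/\sigma)$. When $\kappa=0$, we have identified $\Lambda$ as a function of $\eta_\infty$ alone, and $\eta$ is independent of the nulls. ∎

## Supplement B: Proof of Theorem 2.2(b).

Suppose that (3.1) fails along a sequence of monotone problems with $q\to0$ and $\gamma\ge q$. By Section 3, $\bar q\le\gamma<2eq'\le4e\bar q$. Hence $n\to\infty$, $\gamma n\to1$ and, along a subsequence, $\bar qn\to\ell\in(0,1]$. Equation (2.3) gives $\Pr(D_k)\to1-e^{-\ell}$, so
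$$\liminf\Pr(V>\gamma R)\ge1-e^{-\ell}. \tag{B.1}$$

**Step 1: a Poisson inequality.** Let $\Pi$ be a Poisson process of rate one. We show that
$$\Pr(\Pi(\ell y)\ge y)<1-e^{-\ell}\qquad\text{for }y>0,\ y\ne1. \tag{B.2}$$
Equality holds at $y=1$, and the case $y<1$ is immediate. For $j-1<y\le j$ with $j\ge2$, the left side is at most $\Pr(\Gamma_j/j\le\ell)$, where $\Gamma_j$ is the $j$th arrival time. The density of $\Gamma_j/j$ divided by $e^{-t}$ is proportional to $(te^{-t})^{j-1}$, which increases on $(0,1]$. So $\Pr(\Gamma_j/j\le\ell)/(1-e^{-\ell})$ increases with $\ell$, and it suffices to take $\ell=1$.

For $j=2$ we have $1-3e^{-2}<1-e^{-1}$. For $j\ge3$ we use the bound $\Pr(\Pi(j)\ge j)\le\frac12+\frac12\Pr(\Pi(j)=j)$, which follows from Szegő's (1928) solution of a problem of Ramanujan. Its right side is at most $\frac12+\frac12(6\pi)^{-1/2}<1-e^{-1}$.

**Step 2: $R/n\to1$ in probability.** Pass to a subsequence along which $\sigma/n$ has a limit in $[0,\infty]$.

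If the limit is zero, Claim A.1 gives $\Pr(V\ge1)\le1/x+\bar q\sigma x\to1/x$ for every $x\ge1$. This contradicts (B.1).

If the limit is infinite, $(N(\sigma x)-\bar q\sigma x)/\sqrt{\bar q\sigma}$ converges to a Brownian motion. By Claim A.2 with $\kappa=0$, we have $\bar qR\to\infty$ in probability, and $(V-\bar qR)/\sqrt{\bar qR}$ is asymptotically standard normal. So $\limsup\Pr(V>\gamma R)$ is zero if $\ell<1$ and at most $1/2$ if $\ell=1$. This also contradicts (B.1).

The limit is therefore finite and positive. Now $N(n\,\cdot)\Rightarrow\Pi(\ell\,\cdot)$, and Claim A.2 gives $(R/n,V)\Rightarrow(Y,\Pi(\ell Y))$, with $Y\in(0,\infty)$ independent of $\Pi$. Thus $\limsup\Pr(V>\gamma R)\le\Pr(\Pi(\ell Y)\ge Y)$. By (B.1) and (B.2), $Y=1$ almost surely.

**Step 3: the terms with $a$ close to $n$.** From now on $n$ is large. Put
$$c_0=\sum_{v\ge1}\prod_{i=2}^v\Big(\frac14+\frac3i\Big)<\infty,\qquad\epsilon=\frac1{4c_0}<0.1,\qquad s=\lfloor(1+\epsilon)n\rfloor .$$
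Let $n\le a\le s$. Since $q<1/n$, the factor in (3.2) is at most $1/4+3/v$. Hence $P(1,a)\ge4\epsilon\Pr(V\ge1,S=a)$.

In $\Delta_a$, the term $v=0$ vanishes and the indicator equals one at $v=1$. Also $g(v,a+v)\le(a-k)/a\le2\epsilon$ for $v\ge1$. Therefore $\Delta_a\le-2\epsilon\Pr(V\ge1,S=a)$. For $a>s$ we use $\Delta_a\le\Pr(S=a)$, and obtain
$$\sum_{a\ge n}\Delta_a\le-2\epsilon\Pr(V\ge1,S\ge n)+2\Pr(S>s). \tag{B.3}$$

Both probabilities may be extremely small, so we must compare them in ratio. Put $h=\lceil\sqrt n\rceil$ and $w_i=\Pr(A(s)\ge s-ih)$.

**Step 4: $\Pr(S>s)\le4w_2$.** Let $a>s$. Multiplying (3.2) by $v$ and summing gives
$$E(V\mid S=a)\le\frac{eq(a+1)}{1-eq}\le\frac{3a}n .$$
So $V\le6a/n$ with conditional probability at least $1/2$. Condition further on a rejected set with this property. By (3.3) and (2.1), $A(s)$ dominates a $\mathrm{Bin}(a,s/R)$ variable, whose mean lies in $[s-7,s]$. By Chebyshev's inequality it is at least $s-2h$ with probability at least $1/2$. This proves the bound.

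**Step 5: thinning.** Fix $i$, and let $s'$ be either $n$ or $\lfloor(1+\epsilon/2)n\rfloor$. Given $A(s)\ge s-ih$, equation (2.1) shows that $A(s')$ dominates a $\mathrm{Bin}(s-ih,s'/s)$ variable. This has mean $s'-O(\sqrt n)$ and variance of order $n$. By the central limit theorem there is $c_i>0$ such that, for large $n$,
$$\Pr(A(s')\ge s')\ge c_iw_i. \tag{B.4}$$

Take $s'=n$. The independent events $A(n)\ge n$ and $N(n)\ge1$ imply $S\ge n$ and $V\ge1$. Hence
$$\Pr(V\ge1,S\ge n)\ge(1-e^{-\ell}-o(1))\,c_3w_3. \tag{B.5}$$

Take instead the larger value of $s'$. Since $A(s')\ge s'$ implies $R\ge s'$, Step 2 and (B.4) give $w_i\to0$ for every $i$. As $\operatorname{Var}A(s)\le EA(s)$, Chebyshev's inequality forces
$$z\equiv(s-EA(s))/h\to\infty .$$

**Step 6: $w_2\le o(1)\,w_3$.** We may assume $w_2>0$. Bernstein's inequality gives $w_2\le e^{-(z-2)^2/3}$. Chebyshev's inequality gives $w_I\ge1/2$ for $I=\lceil z\rceil+3$. A sum of independent Bernoulli variables has a log-concave tail, so $\log w_i$ is concave in $i$. Therefore
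$$\log\frac{w_3}{w_2}\ge\frac{\log w_I-\log w_2}{I-2}\ge\frac{(z-2)^2/3-\log2}{z+2}\to\infty .$$

Steps 4 and 6 and equation (B.5) show that the right side of (B.3) is eventually nonpositive. By Claim 3.2, (3.1) then holds, a contradiction. ∎

## Supplement C: Proof of Theorem 4.1.

**Claim C.1.** *In a passage model with $\kappa>0$, $X(\tau)$ has no atoms and*
$$\Pr(X(\tau)>0)\le\frac12+\frac1\pi\arcsin\sqrt\kappa .$$
*Equality holds if $u_0=0$ and $\beta$ is constant.*

*Proof.* Put $\rho=\sqrt\kappa$ and $\bar\rho=\sqrt{1-\kappa}$. The increments of $W^\perp=\bar\rho X-\rho B$ after $u_0$ are independent of $(X(u_0),W)$, and $X=\rho W+\bar\rho W^\perp$. On $\{\tau>u_0\}$, $X(\tau)$ is therefore conditionally a nondegenerate Gaussian variable. On $\{\tau=u_0\}$ it equals $X(u_0)$ with $u_0>0$. So it has no atoms.

Start a planar Brownian motion at $(x,y)$ and stop it on entering the half-plane $\rho x+\bar\rho y\ge0$. Let $H(x,y)$ be the probability that its first coordinate is then positive. Inside the half-plane $H=\mathbf 1\{x>0\}$. Outside it, the Cauchy hitting law gives
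$$H(x,y)=\frac12+\frac1\pi\arctan\frac{\bar\rho x-\rho y}{-\rho x-\bar\rho y},\qquad\frac{\partial H}{\partial y}=\frac{x}{\pi(x^2+y^2)} .$$
For $x\ne0$, $H$ is continuous in $y$. Both $H(x,-\infty)$ and $H(0,y)$, $y<0$, equal $\frac12+\frac1\pi\arcsin\rho$. This proves the case of equality.

Let $Z$ be a nondegenerate centered Gaussian variable, and let $\omega:\mathbb R\to[0,1]$ be nonincreasing. Then
$$y\mapsto E[\omega(Z)H(Z,y)]\quad\text{is nonincreasing.} \tag{C.1}$$
Indeed, its derivative is the expectation of $Z/(\pi(Z^2+y^2))$ times $\omega(Z)\mathbf 1\{\rho Z+\bar\rho y<0\}$. The second factor is nonincreasing in $Z$, so pairing $Z$ with $-Z$ shows that the derivative is nonpositive.

Suppose first that stopping is allowed only from a time $t_1>0$ on, and that the barrier is a step function. Let it take the finite values $\beta_1\ge\dots\ge\beta_J$ from the times $t_1<\dots<t_J$ on. Let $Q_j$ be the probability of stopping with $X>0$ when the barrier is held at $\beta_j$ after $t_j$. By the Markov property,
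$$Q_j=\Pr(\tau<t_j,\ X(\tau)>0)+E\big[\mathbf 1\{\tau\ge t_j\}\,H\big(X(t_j),B(t_j)-\beta_j/\bar\rho\big)\big].$$
The same formula with $\beta_{j-1}$ in place of $\beta_j$ gives $Q_{j-1}$.

Given $B$ and $X(t_j)=x$, the earlier path of $X$ is a Brownian bridge plus $xu/t_j$. So the conditional probability of $\tau\ge t_j$ is nonincreasing in $x$. By (C.1), $Q_j\le Q_{j-1}$. By (C.1) with $\omega=1$ and $y\to-\infty$, we also have $Q_1\le\frac12+\frac1\pi\arcsin\rho$. This bounds $Q_J$.

For a general barrier take $t_j=u_0+j/l$ and $\beta_j=\max(\beta(t_j),-l)$, for $1\le j\le l^2$. The resulting passage times are at least $\tau$, and by (A.1) they converge to $\tau$ as $l\to\infty$. The bound passes to the limit. ∎

*Upper bound in Theorem 4.1.* Take any sequence of monotone problems with $K\to\infty$. Along a subsequence with $\sigma$ bounded, $\Pr(R\ge K)\to0$ by Claim A.1. Otherwise we may assume that $\sigma\to\infty$ and $\bar q\to\kappa\le q$, and apply Claim A.2. If $\kappa<q$, then $V/R^+\to\kappa$ in probability, so $\Pr(V>qR)\to0$. If $\kappa=q$, then $\limsup\Pr(V>qR)\le\Pr(X(\tau)\ge0)$, and Claim C.1 applies.

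*Sharpness.* Let $j\to\infty$, with $m=j^4$ and $m_1=j^2$. Take alternatives uniform on $[0,t]$, where $m_1\alpha/t=1-\bar q-j^{-1/2}$. Then $\delta(s)=j^{-1/2}$ for all $s\le t/\alpha$, and $t/\alpha$ has order $j^2$. Hence $\sigma=j$, and the passage model of Claim A.2 has $\kappa=q$, $u_0=0$ and $\beta\equiv1$. Moreover, $R\to\infty$ and $(q-\bar q)R/\sqrt\sigma\to0$ in probability. The equality case of Claim C.1 completes the proof. ∎
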